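\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A note on descent methods with predetermined steps under an angle condition for smooth strongly convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uschmajew and Vandereycken showed that a gradient related descent method with a fixed step size attains the worst-case rate of exact line search, provided that the ratio between the norms of the search direction and the gradient is known. We remove this scaling condition and improve the rate. Given only an angle condition and a bound on the initial error, predetermined step lengths achieve a strictly better worst-case rate than exact line search, for every angle below $\pi/2$, unless the effective condition number is below ten. When scaling information is available, we determine the exact rate of every convergent fixed step size, and give two explicit alternating step sizes that beat the best fixed one.
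\end{abstract}

\section{Introduction}

Let $f\colon\R^n\to\R$, $n\ge2$, be $L$-smooth and $\mu$-strongly convex with $0<\mu<L$, that is,
\[
\frac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2
\]
for all $x,y$. A gradient related method approaches the minimizer $x^*$ by steps $x^+=x-hd$, where the direction $d$ is arbitrary except for the \emph{angle condition}
\begin{equation}\label{eq:angle}
\langle\nabla f(x),d\rangle\ge\cos\theta\,\|\nabla f(x)\|\,\|d\|
\end{equation}
with some $\theta\in[0,\pi/2)$. If $h$ is found by exact line search, then
\begin{equation}\label{eq:rate}
f(x^+)-f(x^*)\le\rho_\theta^2\,(f(x)-f(x^*)),\qquad
\rho_\theta=\frac{\kappa_\theta-1}{\kappa_\theta+1},\qquad
\kappa_\theta=\frac L\mu\,\frac{1+\sin\theta}{1-\sin\theta},
\end{equation}
and equality can hold in every step~\cite[Theorem~5.1 and Example~5.2]{dKGT17}. The main result of Uschmajew and Vandereycken~\cite[Theorem~3.2]{UV} is that a fixed step size also yields~\eqref{eq:rate}, if the \emph{scaling condition} $\|d\|=c\|\nabla f(x)\|$ holds with a known $c$. This step size is $h=\bar t/c$, where
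\begin{equation}\label{eq:tbar}
\bar t=\frac{2\cos\theta}{M_\theta},\qquad M_\theta=L(1+\sin\theta)+\mu(1-\sin\theta).
\end{equation}
Knowing $c$ amounts to knowing the norm of the exact gradient. If one only has bounds
\begin{equation}\label{eq:scaling}
c_1\|\nabla f(x)\|\le\|d\|\le c_2\|\nabla f(x)\|,\qquad 0<c_1\le c_2,
\end{equation}
then \cite[Theorem~3.3]{UV} gives~\eqref{eq:rate} with $\kappa_\theta$ multiplied by $c_2/c_1$, which can be arbitrarily large.

The purpose of this note is to show that no scaling condition is needed, and that the rate $\rho_\theta^2$ can be beaten without one. We prescribe the lengths $\|x_{\ell+1}-x_\ell\|$ in advance, using only $\mu$, $L$, $\theta$ and a bound $\Delta\ge f(x_0)-f(x^*)$. Our main result, Theorem~\ref{thm:main}, applies in particular whenever $\kappa_\theta\ge10$. It states that an explicit geometric sequence of lengths gives $f(x_\ell)-f(x^*)\le\rho_\theta^{2\ell}\Delta$, and that two interlaced geometric sequences give
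\[
f(x_\ell)-f(x^*)\le2q^{2\ell}\Delta\qquad\text{with some }q<\rho_\theta.
\]
We also improve the results of~\cite{UV} under their own assumptions. Theorems~\ref{thm:exact} and~\ref{thm:bounds} give the exact worst-case factor of every convergent fixed step size. They show that, for $\theta>0$, the estimates in~\cite[Theorems~3.2 and~3.3]{UV} are sharp neither for $h<\bar t/c$ nor, at their best step size, for $c_1<c_2$. Theorem~\ref{thm:alternating} provides explicit alternating step sizes that beat the best fixed step size, for all $\mu<L$ and every relative gradient error below one.

Normalized steps of geometrically decreasing length go back to Shor~\cite{Shor} and Goffin~\cite{Goffin}. For exact gradients, Goffin already observed that they match the rate of steepest descent unless the problem is very well conditioned. That analysis measures the distance to $x^*$ and needs an acute angle between $d$ and $x-x^*$, which~\eqref{eq:angle} guarantees only if $\sin\theta<2\sqrt{\mu L}/(L+\mu)$. Geometric lengths computed from a bound on the initial function value error appear, with exact gradients, in~\cite[Theorem~3.3]{RGL}. Linear convergence of such a scheme under~\eqref{eq:angle} is easy to obtain from the quadratic upper bound on $f$, but this leads to the factor $1-(\mu/L)\cos^2\theta>\rho_\theta^2$ at best. The difficulty lies in reaching $\rho_\theta^2$ and getting below it.

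For exact gradients, the benefit of alternating short and long steps is known from~\cite{Altschuler,Grimmer}, and longer schedules gain much more~\cite{AP}. We borrow this idea. Under a relative gradient error $\varepsilon$, sharp results for constant step sizes can be found in~\cite{dKGT20,Gannot,UV,VeG}. Momentum methods have a better order of complexity when $\varepsilon$ is small~\cite{TPKO,VTG}, and lower bounds are given in~\cite{VaG}. Those methods use the size of the approximate gradient and do not move along the given direction. Our concern is the precise rate of methods that do move along it.

\section{A one-step estimate}

All our results rest on one inequality. In this section and in all proofs we assume $x^*=0$ and $f(x^*)=0$. We write $F=f(x)$, $g=\nabla f(x)$ and $G=\|g\|$, and mark quantities evaluated at $x^+$ with a plus sign.

The function $\phi(x)=(f(x)-\frac\mu2\|x\|^2)/(L-\mu)$ is convex and $1$-smooth. At a point $x$ we define
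\[
\eta=\nabla\phi(x),\qquad \xi=x-\eta,\qquad P=\phi(x)-\tfrac12\|\eta\|^2,\qquad Q=\langle\xi,\eta\rangle-P,
\]
so that $x=\xi+\eta$ and $g=\mu\xi+L\eta$. This is Moreau's decomposition, which also underlies the interpolation conditions in~\cite{THG17}. We further put
\[
A=\frac\mu2\|\xi\|^2,\qquad B=\frac L2\|\eta\|^2+\mu Q,\qquad C=LP.
\]

\begin{lemma}\label{lem:split}
For all $x,y$ we have $\langle\xi(y),\eta(x)\rangle\le P(y)+Q(x)$. The numbers $P,Q,A,B,C$ are nonnegative, and
\begin{equation}\label{eq:split}
F=A+B+C,\qquad \tfrac12G^2=\mu(A+C)+LB.
\end{equation}
\end{lemma}

\begin{proof}
A convex and $1$-smooth function satisfies
\[
\phi(y)\ge\phi(x)+\langle\eta(x),y-x\rangle+\tfrac12\|\eta(y)-\eta(x)\|^2;
\]
see~\cite[Theorem~2.1.5]{Nesterov}. Inserting the definitions gives $P(y)\ge P(x)+\langle\eta(x),\xi(y)-\xi(x)\rangle$, which is the first claim. All quantities vanish at the origin, so the choices $x=0$ and $y=0$ show $P\ge0$ and $Q\ge0$. The identities follow by expanding $F=\frac\mu2\|\xi+\eta\|^2+(L-\mu)(P+\frac12\|\eta\|^2)$ and $G^2=\|\mu\xi+L\eta\|^2$, using $\langle\xi,\eta\rangle=P+Q$.
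\end{proof}

The next theorem allows us to give the three parts of $F$ different weights.

\begin{theorem}\label{thm:step}
Let $0<a\le b$ be such that $u=1-a\mu\ge0$ and $v=bL-1\ge0$, and let $x^+=x-p$ with
\begin{equation}\label{eq:ball}
\langle p-ag,p-bg\rangle\le0.
\end{equation}
If the real numbers $w,z$ satisfy
\begin{equation}\label{eq:weights}
z\le\min\{w,1\},\qquad w-z\le\frac{ab}{a+b}(wL-\mu),
\end{equation}
then, with $E=a\mu(A+C)+bLB-\frac12\langle g,p\rangle$,
\begin{equation}\label{eq:step}
A^++wB^++zC^+\le u^2A+wv^2B+u(u+z-1)C+(u-wv)E.
\end{equation}
In particular, for $w=z=1$,
\begin{equation}\label{eq:stepF}
F^+\le(1-ab\mu L)F-\Big(1-\frac{a\mu+bL}2\Big)\langle g,p\rangle.
\end{equation}
\end{theorem}

\begin{proof}
If $a=b$, then $p=ag$ and all assumptions persist when $b$ is increased. By continuity we may therefore assume $D=b-a>0$. Put
\[
N=wL-\mu,\qquad e=\frac{w-z}b,\qquad \gamma=wL-e,\qquad \tau=a(N-e)+1-w.
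\]
By~\eqref{eq:weights} we have $e\ge0$ and $a(N-e)\ge be\ge w-1$. Hence $w>0$, $\gamma\ge\mu$ and $\tau\ge0$.

Let $\alpha=\xi^+-u\xi$ and $\beta=\eta^++v\eta$. Their sum is $\sigma=a\mu\xi+bL\eta-p$, so that $p-ag=DL\eta-\sigma$ and $p-bg=-D\mu\xi-\sigma$. From~\eqref{eq:ball} and from the definition of $E$, respectively, we get
\[
\langle\sigma,\mu\xi-L\eta\rangle\le D\mu L(P+Q)-\frac{\|\sigma\|^2}D,\qquad
\langle\sigma,\mu\xi+L\eta\rangle=2E+D\mu L(P-Q).
\]
Adding and subtracting these relations gives
\[
\mu\langle\sigma,\xi\rangle\le E+D\mu LP-\frac{\|\sigma\|^2}{2D},\qquad
-L\langle\sigma,\eta\rangle\le-E+D\mu LQ-\frac{\|\sigma\|^2}{2D}.
\]
Therefore the quantity $S=\frac\mu2(\|\xi^+\|^2-u^2\|\xi\|^2)+\frac{wL}2(\|\eta^+\|^2-v^2\|\eta\|^2)$ satisfies
\begin{align}
S&=u\mu\langle\xi,\sigma-\beta\rangle-wvL\langle\eta,\sigma-\alpha\rangle+\frac\mu2\|\alpha\|^2+\frac{wL}2\|\beta\|^2\notag\\
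&\le(u-wv)E+D\mu L(uP+wvQ)+S_1-\tfrac12S_2,\label{eq:S}
\end{align}
where
\begin{align*}
S_1&=-u\mu\langle\xi,\beta\rangle+wvL\langle\eta,\alpha\rangle-\gamma\langle\alpha,\beta\rangle,\\
S_2&=\frac{u+wv}D\|\sigma\|^2-\mu\|\alpha\|^2-wL\|\beta\|^2-2\gamma\langle\alpha,\beta\rangle.
\end{align*}
In $S_2$ we substitute $\beta=\sigma-\alpha$. Since $u+wv-wLD=ae+\tau$ and $N-2e\ge De/a$, this yields
\[
S_2=\frac{ae+\tau}D\|\sigma\|^2+2e\langle\alpha,\sigma\rangle+(N-2e)\|\alpha\|^2\ge\frac e{aD}\|a\sigma+D\alpha\|^2\ge0.
\]
In $S_1$ we insert the definitions of $\alpha,\beta$ and apply Lemma~\ref{lem:split}:
\begin{align*}
S_1&=u(\gamma-\mu)\langle\xi,\eta^+\rangle+ve\langle\xi^+,\eta\rangle-\gamma\langle\xi^+,\eta^+\rangle-uv(\mu+e)\langle\xi,\eta\rangle\\
&\le u(\gamma-\mu)(P+Q^+)+ve(P^++Q)-\gamma(P^++Q^+)-uv(\mu+e)(P+Q).
\end{align*}
We now collect terms in~\eqref{eq:S}, using the identities
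\[
D\mu L=\mu(1+v)-L(1-u),\qquad \gamma-ve=zL,\qquad \gamma-u(\gamma-\mu)=\mu(w+\tau).
\]
The result is
\[
S\le(u-wv)E-zLP^+-\mu(w+\tau)Q^++u(u+z-1)LP+\mu(wv^2-v\tau)Q.
\]
Dropping the two nonpositive terms that contain $\tau$ gives~\eqref{eq:step}. Finally, \eqref{eq:stepF} follows from $u^2+(u-v)a\mu=v^2+(u-v)bL=1-ab\mu L$.
\end{proof}

When $a\mu+bL=2$, inequality~\eqref{eq:stepF} reduces to the estimate of~\cite{THG18} in the variable metric form derived in~\cite{UV}. The freedom to violate this relation is what will remove the scaling condition, and the weights $w,z$ are what will improve the rate. To verify~\eqref{eq:ball}, note that if $p$ satisfies the angle condition and $\|p\|=tG$, then
\begin{equation}\label{eq:disk}
\langle p-ag,p-bg\rangle\le\big(t^2-(a+b)t\cos\theta+ab\big)G^2.
\end{equation}

\section{Gradient related methods with fixed step sizes}

We begin with the setting of~\cite[Theorem~3.2]{UV}. For $t>0$ define
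\[
r(t)=\frac{L-\mu}2\,t\cos\theta+\sqrt{\Big(1-\frac{L+\mu}2\,t\cos\theta\Big)^2+\mu Lt^2\sin^2\theta}.
\]

\begin{theorem}\label{thm:exact}
Assume~\eqref{eq:angle} and $\|d\|=c\|\nabla f(x)\|$. If $0<hc<2\cos\theta/L$, then $r(hc)<1$, and $x^+=x-hd$ satisfies
\[
f(x^+)-f(x^*)\le r(hc)^2\,(f(x)-f(x^*)).
\]
For a suitable quadratic function, starting point and directions, equality holds in every step. If $hc\ge2\cos\theta/L$, the method need not converge.
\end{theorem}

\begin{proof}
Let $t=hc<2\cos\theta/L$. The number $r=r(t)$ is the larger root of
\[
\chi(y)=y^2-y(L-\mu)t\cos\theta-1+(L+\mu)t\cos\theta-\mu Lt^2.
\]
The vertex of this parabola lies to the left of $1$, and $\chi(1)=\mu t(2\cos\theta-Lt)>0$. Thus $r<1$. With $m=\frac{L+\mu}2t\cos\theta$ we also have $r\ge\frac{L-\mu}{L+\mu}m+|1-m|\ge\frac{L-\mu}{L+\mu}$. Hence $a=(1-r)/\mu$ and $b=(1+r)/L$ satisfy $0<a\le b$, and
\begin{equation}\label{eq:chi}
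\mu L\big(t^2-(a+b)t\cos\theta+ab\big)=-\chi(r).
\end{equation}
Since $\chi(r)=0$, the estimate follows from~\eqref{eq:disk} and~\eqref{eq:stepF}.

For sharpness it suffices to work in a plane with orthonormal coordinates. Take the quadratic function with Hessian $\diag(\mu,L)$ and the steps $p=hd=\diag(a,b)g$. Then $x^+=\diag(r,-r)x$ and $F^+=r^2F$. By~\eqref{eq:chi} we have $(t-a)(t-b)\le0$, so we can choose $x\ne0$ with $\|p\|=tG$. As $\langle p-ag,p-bg\rangle=0$, relation~\eqref{eq:chi} shows that the angle between $p$ and $g$ equals $\theta$. Both properties depend only on the ratio of the moduli of the two coordinates, which the iteration preserves.

Finally, for $f(x)=\frac L2\|x\|^2$ and directions at angle $\theta$ we have $F^+=(1-2Lt\cos\theta+L^2t^2)F$. This is at least $F$ when $t\ge2\cos\theta/L$.
\end{proof}

The estimate in~\cite{UV} covers $t\le\bar t$ and has $1-\mu t(1-\sin\theta)/\cos\theta$ in place of $r(t)$. For $\theta>0$ the two agree only at $t=\bar t$. Indeed, $a=t(1-\sin\theta)/\cos\theta$ in~\eqref{eq:chi} forces $b=t(1+\sin\theta)/\cos\theta$, and then $a\mu+bL=2$ means $t=\bar t$.

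Under the relaxed condition~\eqref{eq:scaling}, the uncertainties in angle and scale combine into a single angle.

\begin{theorem}\label{thm:bounds}
Assume~\eqref{eq:angle} and~\eqref{eq:scaling}, and define $\vartheta\in[\theta,\pi/2)$ and $h^*$ by
\[
\cos\vartheta=\frac{2\sqrt{c_1c_2}}{c_1+c_2}\cos\theta,\qquad h^*=\frac{4\cos\theta}{(c_1+c_2)M_\vartheta}.
\]
For $0<hc_2<2\cos\theta/L$, the exact worst-case factor per step of $x^+=x-hd$ is $\max\{r(hc_1),r(hc_2)\}^2$. The best factor of any fixed step size is $\rho_\vartheta^2$, and it is attained at $h=h^*$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:exact} because $r$ is a convex function. For $h=h^*$ take $a=2(1-\sin\vartheta)/M_\vartheta$ and $b=2(1+\sin\vartheta)/M_\vartheta$. The bracket in~\eqref{eq:disk} then equals $(t-hc_1)(t-hc_2)\le0$. Since $a\mu=1-\rho_\vartheta$ and $bL=1+\rho_\vartheta$, inequality~\eqref{eq:stepF} gives $F^+\le\rho_\vartheta^2F$.

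Conversely, let $t_i=hc_i<2\cos\theta/L$ and $r=\max_ir(t_i)$, and put $a=(1-r)/\mu$ and $b=(1+r)/L$. As before, $0<a\le b$. For $t=t_i$ we have $\chi(r)\ge0$, so the identity~\eqref{eq:chi} gives $(a+b)\cos\theta\ge t_i+ab/t_i$. Averaging over $i=1,2$ yields
\[
(a+b)\cos\theta\ge\frac{t_1+t_2}2\Big(1+\frac{ab}{t_1t_2}\Big)\ge\frac{c_1+c_2}{\sqrt{c_1c_2}}\sqrt{ab}.
\]
This says $2\sqrt{ab}/(a+b)\le\cos\vartheta$, that is, $b/a\ge(1+\sin\vartheta)/(1-\sin\vartheta)$. Hence $(1+r)/(1-r)\ge\kappa_\vartheta$ and $r\ge\rho_\vartheta$.
\end{proof}

To compare with the number $\kappa'=\kappa_\theta c_2/c_1$ from~\cite[Theorem~3.3]{UV}, let $\delta=(c_2-c_1)/(c_2+c_1)$. Then
\[
\sin^2\vartheta=\sin^2\theta+\delta^2\cos^2\theta,\qquad
\frac{\kappa_\vartheta}{\kappa'}=\Big(\frac{1+\sin\vartheta}{(1+\sin\theta)(1+\delta)}\Big)^2.
\]
For $\theta,\delta>0$ this ratio lies strictly between $1/4$ and $1$, and it tends to $1/4$ as $\theta\to\pi/2$ and $\delta\to1$. In particular, no fixed step size avoids a linear dependence on $c_2/c_1$.

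\section{Inexact gradient method with alternating step sizes}

Next we consider directions with
\begin{equation}\label{eq:relative}
\|d-\nabla f(x)\|\le\varepsilon\|\nabla f(x)\|,\qquad \varepsilon=\sin\theta\in[0,1).
\end{equation}
Here the best fixed step size again has the factor $\rho_\theta^2$; see~\cite[Theorem~4.2]{UV}. This model contains the previous one: under~\eqref{eq:angle} and~\eqref{eq:scaling}, expanding the square shows that $2d\cos\theta/(c_1+c_2)$ has relative error at most $\sin\vartheta$. For $w>0$ and $k>1$ define
\begin{equation}\label{eq:uw}
h_w=\frac{1+w}{wL(1+\varepsilon)+\mu(1-\varepsilon)},\qquad
u_w=\frac{w(\kappa_\theta-1)}{w\kappa_\theta+1},\qquad
R_k=u_ku_{1/k}.
\end{equation}
Since $k+1/k>2$ and $\kappa_\theta+k\le k\kappa_\theta+1$, we have
\begin{equation}\label{eq:Rk}
R_k=\frac{(\kappa_\theta-1)^2}{(\kappa_\theta+k)(\kappa_\theta+1/k)}<\rho_\theta^2,\qquad u_k^2\le kR_k.
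\end{equation}

\begin{theorem}\label{thm:alternating}
Assume~\eqref{eq:relative} in every step and let
\[
k=1+\frac{1-\varepsilon}{1+\varepsilon}\Big(1-\frac\mu L\Big)\in(1,2).
\]
Then the iterates with step sizes $h_k,h_{1/k},h_k,h_{1/k},\dots$ satisfy
\[
f(x_\ell)-f(x^*)\le k^2R_k^\ell\,(f(x_0)-f(x^*))
\]
for all $\ell\ge0$. The rate $R_k<\rho_\theta^2$ is exact for these step sizes.
\end{theorem}

\begin{proof}
The step $p=h_wd$ satisfies~\eqref{eq:ball} with $a=h_w(1-\varepsilon)$ and $b=h_w(1+\varepsilon)$. For these values $u=wv=u_w\in(0,1)$, so the last term in~\eqref{eq:step} vanishes. We write $A_\ell,B_\ell,C_\ell$ for the values at $x_\ell$.

In the first step take $w=k$ and $z=z_1=1-(k-1)u_k/k\in[1/k,1]$. Then $w-z=(k-1)bL$, and the second condition in~\eqref{eq:weights} becomes $b(k-1)L\le a(L-\mu)$. It holds by the choice of $k$, and we obtain
\[
A_1+kB_1+z_1C_1\le u_k^2\Big(A_0+\frac{B_0+C_0}k\Big).
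\]
In the second step take $w=z=1/k$, which is admissible because $k\le2-\mu/L\le L/\mu$. This gives
\[
A_2+\frac{B_2+C_2}k\le u_{1/k}^2\Big(A_1+kB_1+\Big(1-\frac{k-1}{ku_{1/k}}\Big)C_1\Big).
\]
The coefficient of $C_1$ in the bracket is at most $z_1$, since $u_ku_{1/k}<1$. Hence $A+(B+C)/k$ contracts by the factor $R_k^2$ in two steps. This quantity lies between $F/k$ and $F$, and $A+kB+z_1C\ge F/k$. Together with~\eqref{eq:Rk}, this proves the estimate for even and odd $\ell$. For $f(x)=\frac\mu2\|x\|^2$ and $d=(1-\varepsilon)g$ we have $f(x_\ell)=R_k^\ell f(x_0)$ for all even $\ell$.
\end{proof}

For $\varepsilon=0$ and $\mu\to0$ the two step sizes tend to $3/(2L)$ and $3/L$, close to the pattern $(2.9,1.5)$ in~\cite{Grimmer}. The theorem shows that some gain from alternation remains at every error level.

\section{Methods without a scaling condition}

We now assume only that the directions $d_\ell\ne0$ satisfy~\eqref{eq:angle}, and consider
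\begin{equation}\label{eq:normalized}
x_{\ell+1}=x_\ell-s_\ell\frac{d_\ell}{\|d_\ell\|}
\end{equation}
with predetermined lengths $s_\ell$. At $x^*$ every direction is allowed. Abbreviate $\rho=\rho_\theta$ and $M=M_\theta$, note that $2\mu<M<2L$ and $1-\rho^2=\mu L\bar t^{\,2}$, and define
\[
\bar s=2\sqrt{\frac{1-\rho^2}M}.
\]
A step of prescribed length overshoots if the iterate happens to be very close to $x^*$. This will be harmless provided that
\begin{equation}\label{eq:threshold}
\frac L2\bar s^2<\rho^2,\qquad\text{or equivalently,}\qquad(1+\rho)^2(1-\rho)<(1+\sin\theta)\rho^2.
\end{equation}
The last inequality holds for $\rho\ge9/11$, so~\eqref{eq:threshold} is satisfied whenever $\kappa_\theta\ge10$.

For a step $p$ of length $s$ at a point with $g\ne0$, we denote by $\omega\le\theta$ the actual angle between $p$ and $g$, and put
\begin{equation}\label{eq:ab}
t=\frac sG,\qquad a=t\,\frac{1-\sin\omega}{\cos\omega},\qquad b=t\,\frac{1+\sin\omega}{\cos\omega}.
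\end{equation}
Then $ab=t^2$ and $(a+b)\cos\omega=2t$, so~\eqref{eq:ball} holds. These numbers are used only in the analysis.

\begin{lemma}\label{lem:normalized}
Let $d\ne0$ satisfy~\eqref{eq:angle}, let $f(x)-f(x^*)\le\Delta$ with $\Delta>0$, and let $x^+=x-sd/\|d\|$ with $s=\bar s\sqrt\Delta$. Then
\[
f(x^+)-f(x^*)\le\max\Big\{\rho^2,\frac L2\bar s^2\Big\}\Delta.
\]
If~\eqref{eq:threshold} holds, then for every $\delta>0$ there is a $\delta'>0$, depending only on $\delta,\mu,L,\theta$, such that $f(x^+)-f(x^*)>(\rho^2-\delta')\Delta$ implies $g\ne0$, $|t-\bar t|<\delta$ and $\omega>\theta-\delta$.
\end{lemma}

\begin{proof}
Replacing $f$ by $f(\sqrt\Delta\,\cdot)/\Delta$, we may assume $\Delta=1$ and $s=\bar s$. If $g=0$, set $\omega=0$. Smoothness gives
\begin{equation}\label{eq:descent}
F^+\le F-sG\cos\omega+\frac L2s^2.
\end{equation}
We distinguish three cases. If $G\cos\omega\ge Ls$, then $F^+\le1-Ls^2/2<1-Ms^2/4=\rho^2$. If $G\le\mu s\cos\omega$, then $F\le G^2/(2\mu)\le sG\cos\omega$, and hence $F^+\le Ls^2/2$.

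In the remaining case, the numbers~\eqref{eq:ab} satisfy $a\mu<1<bL$. With $\Gamma=G/\sqrt F\ge G$, inequality~\eqref{eq:stepF} reads
\[
F^+\le F-sG\cos\omega+\frac{s^2}2\Big(M_\omega-\frac{2\mu L}{\Gamma^2}\Big).
\]
Combining this with~\eqref{eq:descent} and $M_\omega\le M$, we get $F^+\le\Phi(G)-sG(\cos\omega-\cos\theta)$, where
\[
\Phi(y)=\frac{y^2}{\Gamma^2}-sy\cos\theta+\frac{s^2}2\min\Big\{L,\,M-\frac{2\mu L}{\Gamma^2}\Big\}.
\]
The function $\Phi$ is convex and $\Phi(0)\le Ls^2/2$. With $\zeta=\bar t\,\Gamma/s$, the identities $Ms^2/4=\mu L\bar t^{\,2}=1-\rho^2$ give
\[
\Phi(\Gamma)\le1-\frac{Ms^2}2\zeta+\frac{Ms^2}2-\frac{\mu L\bar t^{\,2}}{\zeta^2}=\rho^2-(1-\rho^2)\psi(\zeta),
\]
where $\psi(\zeta)=2\zeta+\zeta^{-2}-3=(2\zeta+1)(1-1/\zeta)^2\ge0$. Since $G=\sqrt F\,\Gamma$ and $F\le1$, convexity yields
\begin{equation}\label{eq:gap}
\rho^2-F^+\ge(1-\sqrt F)\Big(\rho^2-\frac L2s^2\Big)+\sqrt F\,(1-\rho^2)\psi(\zeta)+sG(\cos\omega-\cos\theta).
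\end{equation}
This proves the first claim.

Under~\eqref{eq:threshold}, $F^+$ stays a fixed distance below $\rho^2$ in the first two cases. In the third case, all three terms on the right of~\eqref{eq:gap} are nonnegative. Along any sequence of instances with $F^+\to\rho^2$, the first term forces $F\to1$, and then the second forces $\zeta\to1$. Hence $t=\bar t/(\zeta\sqrt F)\to\bar t$ and $G\to s/\bar t>0$, so the third term forces $\omega\to\theta$. This proves the second claim.
\end{proof}

Thus the factor $\rho^2$ is approached only when $(t,\omega)$ is near $(\bar t,\theta)$. In that region the weights in Theorem~\ref{thm:step} can be exploited, which leads to our main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:threshold}, for instance $\kappa_\theta\ge10$. Let $f(x_0)-f(x^*)\le\Delta$ with $\Delta>0$, and let the directions in~\eqref{eq:normalized} be arbitrary nonzero vectors satisfying~\eqref{eq:angle}.
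\begin{enumerate}
\item[(i)] The lengths $s_\ell=\bar s\rho_\theta^\ell\sqrt\Delta$ yield, for all $\ell\ge0$,
\[
f(x_\ell)-f(x^*)\le\rho_\theta^{2\ell}\Delta.
\]
\item[(ii)] There are positive numbers $q<\rho_\theta$ and $\sigma_0,\sigma_1$, depending only on $\mu,L,\theta$, such that the lengths $s_\ell=\sigma_{\ell\bmod2}\,q^\ell\sqrt\Delta$ yield, for all $\ell\ge0$,
\[
f(x_\ell)-f(x^*)\le2q^{2\ell}\Delta.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:normalized} by induction. For (ii), let $1<k\le\sqrt2$ and $w\in\{k,1/k\}$, and define $V_w=A+wB+C/k$. Then $F/k\le V_w\le kF$ and $V_{1/k}\le F$. We claim that for $k$ sufficiently close to $1$, depending only on $\mu,L,\theta$, there are lengths $\hat s(w)$ such that every step of length $\hat s(w)$ obeying~\eqref{eq:angle} satisfies
\begin{equation}\label{eq:claim}
V_{1/w}(x)\le1\quad\Longrightarrow\quad V_w(x^+)\le u_w^2,
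\end{equation}
with $u_w$ from~\eqref{eq:uw}. Granting this, put $q=\sqrt{R_k}<\rho$, $\sigma_0=\hat s(k)$ and $\sigma_1=\hat s(1/k)u_k/q$. We apply~\eqref{eq:claim} alternately with $w=k$ and $w=1/k$, rescaling $f$ as in the lemma, and obtain
\[
V_{1/k}(x_{2j})\le q^{4j}\Delta,\qquad V_k(x_{2j+1})\le u_k^2q^{4j}\Delta.
\]
By~\eqref{eq:Rk} it follows that $f(x_\ell)\le k^2q^{2\ell}\Delta$, which gives (ii). It remains to prove~\eqref{eq:claim}.

\emph{Choice of the lengths.} Regard $a,b$ from~\eqref{eq:ab}, as well as $u=1-a\mu$ and $v=bL-1$, as functions of $(t,\omega)$. Define $\lambda$ and $\nu$ by the linear system
\begin{equation}\label{eq:system}
\begin{aligned}
\lambda+2\mu\nu&=u^2+(u-wv)\,\mu\,(a-t\cos\omega),\\
\lambda/w+2L\nu&=wv^2+(u-wv)\,L\,(b-t\cos\omega).
\end{aligned}
\end{equation}
Since $\mu<L$, they are smooth functions of $(t,\omega,w)$ near $(\bar t,\theta,1)$. Let
\[
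\Psi(t,\omega,w,s)=\lambda+\nu s^2/t^2.
\]
For $w=1$ the solution of~\eqref{eq:system} is $\lambda=1-\mu Lt^2$ and $\nu=M_\omega t^2/2-t\cos\omega$, so that
\[
\Psi(t,\omega,1,s)=1-\mu Lt^2-\frac{s^2\cos\omega}t+\frac{s^2}2M_\omega.
\]
At the point $(\bar t,\theta,1,\bar s)$ we have $u=v=\rho$ and $\lambda=\rho^2$. Moreover $dM_\omega/d\omega=(L-\mu)\cos\omega>0$. Thus at this point
\begin{equation}\label{eq:open}
v>0,\qquad 0<\lambda<u,\qquad \partial_\omega\Psi>0,\qquad \partial_t^2\Psi<0.
\end{equation}
Fix $0<\delta<\min\{\bar t,\pi/2-\theta\}$ such that~\eqref{eq:open} holds whenever all four variables are within $\delta$ of this point.

At $t=t_w=h_w\cos\theta$ and $\omega=\theta$ we have $u=wv=u_w$. Then~\eqref{eq:system} gives $\lambda=u_w^2$ and $\nu=0$, so $\Psi(t_w,\theta,w,s)=u_w^2$ for every $s$. The equation $\partial_t\Psi(t_w,\theta,w,s)=0$ is linear in $s^2$, with coefficients continuous in $w$. For $w=1$ we have $t_w=\bar t$, and the equation reads $s^2\cos\theta/\bar t^{\,2}=2\mu L\bar t$, with positive solution $s=\bar s$. Hence for $w$ near $1$ it has a positive solution $\hat s(w)$, and $\hat s(w)\to\bar s$ as $w\to1$. For $k$ close to $1$, the monotonicity and concavity in~\eqref{eq:open} now give
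\begin{equation}\label{eq:local}
\Psi(t,\omega,w,\hat s(w))\le\Psi(t,\theta,w,\hat s(w))\le u_w^2
\quad\text{if }|t-\bar t|\le\delta,\ \ \theta-\delta\le\omega\le\theta.
\end{equation}

\emph{Steps near the worst case.} Suppose that $V_{1/w}(x)\le1$, that $g\ne0$, and that $t=\hat s(w)/G$ and $\omega$ lie in the range of~\eqref{eq:local}. In this range $ab/(a+b)=\frac12t\cos\omega$ is bounded away from zero, so~\eqref{eq:weights} holds with $z=1/k$ once $k$ is close to $1$. By~\eqref{eq:split},
\[
E=\mu(a-t\cos\omega)(A+C)+L(b-t\cos\omega)B.
\]
Hence Theorem~\ref{thm:step}, together with~\eqref{eq:system} and~\eqref{eq:split}, gives
\[
V_w(x^+)\le\lambda\Big(A+C+\frac Bw\Big)+\nu G^2-u\Big(1-\frac1k\Big)C.
\]
As $0<\lambda<u$, the right side is at most $\lambda V_{1/w}(x)+\nu G^2\le\Psi(t,\omega,w,\hat s(w))\le u_w^2$.

\emph{All other steps.} Let $\delta'$ correspond to $\delta/2$ in Lemma~\ref{lem:normalized}, and let $V_{1/w}(x)\le1$. Then $F\le k$, so the lemma applies with $\Delta=k$ to the auxiliary point $\tilde x=x-\bar s\sqrt k\,d/\|d\|$. If $f(\tilde x)>(\rho^2-\delta')k$, it gives $g\ne0$, $|\bar s\sqrt k/G-\bar t|<\delta/2$ and $\omega>\theta-\delta/2$. Since $\hat s(w)/(\bar s\sqrt k)\to1$ as $k\to1$, we are then in the previous case for $k$ close to $1$.

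We may therefore assume $f(\tilde x)\le(\rho^2-\delta')k$. Since $G^2\le2Lk$, the gradient is bounded on the segment from $\tilde x$ to $x^+$ by a constant $K$ that depends only on $\mu,L,\theta$. Consequently,
\[
V_w(x^+)\le kf(x^+)\le k^2(\rho^2-\delta')+kK\,|\hat s(w)-\bar s\sqrt k|.
\]
As $k\to1$, the right side tends to $\rho^2-\delta'$, whereas $u_w^2\to\rho^2$. This proves~\eqref{eq:claim}.
\end{proof}

Some bound like $\Delta$ is necessary, because the step lengths of a linearly convergent method have a finite sum. Under the assumptions of~\cite{UV} such a bound is readily available. If~\eqref{eq:scaling} holds merely at $x_0$, then $2\mu F\le G^2\le2LF$ shows that $\Delta=\|d_0\|^2/(2\mu c_1^2)$ is admissible and overestimates the initial error by a factor of at most $Lc_2^2/(\mu c_1^2)$. As $\rho_\theta^2\le\exp(-4/\kappa_\theta)$, already part~(i) reduces the error by a factor $\tau\in(0,1)$ within
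\[
\Big\lceil\frac{\kappa_\theta}4\log\frac{Lc_2^2}{\mu c_1^2\tau}\Big\rceil
\]
steps. The ratio $c_2/c_1$, which enters linearly for every fixed step size, now appears only in the logarithm.

\begin{remark}
Part (i) is sharp. In the quadratic example from the proof of Theorem~\ref{thm:exact}, take $t=\bar t$ and $g=\sqrt{\mu L\Delta}\,(\sqrt b,\sqrt a)$. Then $F=\Delta$, $\|p\|=\bar s\sqrt\Delta$ and $\langle g^+,p\rangle=0$. So equality holds in (i) for all $\ell$, and the iterates are those of exact line search. Any other length of the first step gives $F^+>\rho^2\Delta$. Therefore a constant larger than one is unavoidable in (ii). Considering also $f(x)=\frac L2\|x\|^2$ with $x_0\to0$, we see that no predetermined lengths achieve the bound in (i) when $L\bar s^2/2>\rho^2$. Since the proof of (i) permits equality in~\eqref{eq:threshold}, this threshold is exact for (i). If it fails, one can still apply the theorem after decreasing $\mu$ until $\kappa_\theta=10$.
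\end{remark}

\begin{remark}
If $f(x^*)$ is known, one can take $\Delta=f(x)-f(x^*)$ in every step. The second case in the proof of Lemma~\ref{lem:normalized} is then impossible, since it would imply $1=F\le\mu\bar s^2/2<1$, and the first term in~\eqref{eq:gap} vanishes. Hence the length $\bar s\sqrt{f(x)-f(x^*)}$ yields the $Q$-linear estimate~\eqref{eq:rate} for all $\mu<L$ and all $\theta$, again without a scaling condition. For exact gradients, another step size rule of Polyak type with this rate is given in~\cite[Proposition~2]{BTA}.
\end{remark}

\section{Conclusions}

Outside a bounded range of effective condition numbers, an angle condition and a bound on the initial error suffice for predetermined steps to match, and even to beat, the worst-case rate of exact line search. With scaling information, we obtained the exact rates of all convergent fixed step sizes and an explicit alternating schedule that improves on the best of them. The gains over $\rho_\theta^2$ concern the contraction factor and not the order of the complexity in $\kappa_\theta$, and the gain in Theorem~\ref{thm:main}(ii) has not been quantified. We leave open the determination of the best rate among all predetermined sequences of steps.

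\end{document}
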